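# A Lower Bound on the Delay in Detecting Time-Varying False Data Injection Attacks via a Random Plank Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang studied the quickest detection of time-varying false data injection attacks (FDIAs) in a linear regression model with $M$ meters, $N$ unknown states and Gaussian noise of variance $\sigma^2$. In their model, each residual entry of the attack is zero or has magnitude in $[\rho_L,\rho_U]$. We first prove a lower bound on Lorden's worst-case delay for every detector, in terms of the row norms of the residual projector. It requires these norms to be nonzero, and $\rho_U/\rho_L$ to exceed a threshold that depends on the norms and is logarithmic in $M$. Examples show that its powers of the norms are optimal. Next, we assume in addition that the measurement matrix is in general position, the norms are bounded below, and $M/N$ is bounded. The minimax delay at false alarm period $\gamma$ is then of order $1+\ln(1+\gamma I_0)/I_0$, where $I_0=M\min\{(\rho_L/\sigma)^2,(\rho_L/\sigma)^4\}$, and it is attained from the residual energy alone. The main tool is a random form of Bang's plank lemma, proved with a Brownian walk.

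## I. Introduction

A control center estimates the state of a smart grid from redundant meter readings. False data can be noticed only through the residual, which is the part of the readings that no state explains [2]. When both the state and the attack change arbitrarily over time, a detector cannot rely on a persistent signature in that residual.

Zhang and Wang [1] formulated this task as a quickest detection problem. Their generalized CUSUM (GCUSUM) searches over exponentially many sets of attacked meters. Its relaxation (RGCUSUM) treats the residual entries separately. With overshoot neglected, their two theorems bound the delay of the RGCUSUM by a multiple of the false alarm period $\gamma$. The measurement matrix enters that bound only through the row norms $\|\mathbf p_m\|$ of the residual projector.

We ask how small any detector can make the delay, in terms of the same quantities. The difficulty is particular to the model of [1]. An attack must lie in a prescribed subspace, while each of its entries must avoid the gap $0<|\mu_m|<\rho_L$. These two constraints might leave so few weak attacks that a search over them would be very effective. To exclude this, one must exhibit a well-spread family of attacks satisfying both.

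### A. Summary of Results and Main Contributions

Write $\rho=\rho_L/\sigma$. Our main result, Theorem 2, assumes that all $\mathbf p_m$ are nonzero and that $\rho_U/\rho_L$ satisfies the logarithmic condition (11). It states that every detector has worst-case delay at least
$$
\frac{\ln(1+\gamma\mathcal I)}{16\,\mathcal I},\qquad 
\mathcal I=\sum_{m=1}^M\min\left\{\frac{8\rho^2}{\|\mathbf p_m\|^{4}},\ \frac{64\rho^4}{\|\mathbf p_m\|^{10}}\right\}.\tag{1}
$$
Neither of the exponents 4 and 10 in the denominators can be lowered (Theorem 5).

Suppose also that the matrix is in general position, the $\|\mathbf p_m\|$ are bounded below, and $M/N$ is bounded. Then a chi-square rule is minimax up to a constant factor, uniformly in $M$, $\rho$ and $\gamma$ (Corollary 1). For these systems, searching over attacked sets can improve the worst-case delay by no more than a constant factor. For weak attacks and balanced leverages, the bound on $M/N$ can be dropped at the cost of a factor $\ln^2(8M)$ (Section IV-C).

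The lower bound rests on Theorem 1. It constructs a random vector that avoids a given family of central planks, and bounds the divergence that this vector causes when added to Gaussian noise. The construction also identifies a setting where a delay linear in $\gamma$ is unavoidable. This happens when the attacker reads the meters before altering them, $\rho_U$ is large enough, and $\gamma$ is below a limit exponential in $\rho^{-2}$ (Theorem 4).

### B. Related Work

Li, Yılmaz and Wang [3] treat a fixed set of attacked meters, and [1] allows that set to vary. No lower bound is given in [1]. Information bounds for quickest detection are due to Lorden [4] and Lai [5], whose argument we use. The closest result for time-varying changes is that of Rovatsos, Moustakides and Veeravalli [6]. For a moving anomaly, they show that the first-order minimax delay is $\ln\gamma$ divided by the smallest divergence of a mixture of post-change laws. Our task is to estimate that smallest divergence for the attack set of [1].

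Chi-square tests are known to be rate optimal when every vector of large enough norm is an alternative [7]. The usual priors in such lower bounds use independent signs, and Gaussian attacks play a similar role in [8]. After projection onto the residual space, these priors generally put entries in the forbidden gap.

Bang's lemma [9] supplies one point outside a family of planks. If $\rho_U$ is ignored, it gives an attack of squared norm at most $\rho_L^2\sum_m\|\mathbf p_m\|^{-4}$. The quadratic branch of (1) is therefore essentially Bang's, and our contribution is the quartic branch. The later plank theorems [10]–[13] also concern the existence of an uncovered point. We know of no earlier divergence bound of the kind in Theorem 1.

Our walk borrows from Moser and Tardos [14] the idea of randomly repairing violated constraints, and from Lovett and Meka [15] the use of Brownian motion to meet linear constraints. Lemma 4 is an argument of Maurey, presented by Eldan and Lehec [16]. Divergence bounds through martingale embeddings appear in [17]. Attackers who see a Gaussian sample are studied in [18] for the discrete cube and in [19] for general sets. The undetectability theorem of [19] needs a symmetry that the present attack set lacks.

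Section II fixes the model. Section III proves the plank theorem, and Section IV derives the delay bounds. Section V gives examples, and Section VI concludes.

## II. Problem Statement and Background

### A. Problem Statement

Let $\mathbf H\in\mathbb R^{M\times N}$ have rank $N$, where $1\le N<M$. The observations are
$$
\mathbf x^{(t)}=\mathbf H\boldsymbol\theta^{(t)}+\mathbf a^{(t)}+\mathbf n^{(t)} .
$$
The states $\boldsymbol\theta^{(t)}$ are unknown, and the noise vectors are independent $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$. Before the attack time $t_a$ we have $\mathbf a^{(t)}=\mathbf 0$. From then on, $\mathbf a^{(t_a+t-1)}=\mathbf b^{(t)}$ for an unknown deterministic sequence $\{\mathbf b^{(t)}\}$.

Let $V$ be the orthogonal complement of the column space of $\mathbf H$, and let $d=M-N$. Let $\mathbf P$ be the orthogonal projector onto $V$, with rows $\mathbf p_m^T$. As in [1], an attack is *admissible* if every $\mathbf P\mathbf b^{(t)}$ belongs to
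$$
\mathcal S=\{\boldsymbol\mu\in V\setminus\{\mathbf 0\}:\ \text{for each } m,\ \mu_m=0\ \text{ or }\ \rho_L\le|\mu_m|\le\rho_U\},
$$
where $0<\rho_L\le\rho_U$. We assume throughout that no $\mathbf p_m$ is zero, and set
$$
p=\min_m\|\mathbf p_m\|,\qquad \bar p=\max_m\|\mathbf p_m\|\le1 .
$$
Note that $\sum_m\mathbf p_m\mathbf p_m^T=\mathbf P$, and that $\mu_m=\langle\boldsymbol\mu,\mathbf p_m\rangle$ for $\boldsymbol\mu\in V$.

We say that $\mathbf H$ is in *general position* if any $N$ of its rows are linearly independent. Almost every matrix has this property. It implies that each nonzero vector of $V$ has at least $N+1$ nonzero entries.

### B. Quickest Detection

For a stopping time $T\ge1$, define
$$
J(T)=\sup\ \operatorname{ess\,sup}\ \mathbb E_{t_a}\{(T-t_a+1)^+\mid\mathcal F_{t_a-1}\}.
$$
The supremum is over attack times, state sequences and admissible attacks. For $\gamma>1$, let $J^*(\gamma)$ be the infimum of $J(T)$ over those $T$ that satisfy $\mathbb E_\infty T\ge\gamma$ for all state sequences. It is convenient to write
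$$
F_\gamma(I)=1+\frac{\ln(1+\gamma I)}{I}.
$$
This function decreases in $I$, and $F_\gamma(I/C)\le CF_\gamma(I)$ for $C\ge1$.

Let $\mathbf Z$ be a standard Gaussian vector in $V$, independent of everything else. For a random vector $\mathbf X\in V$, let $\mathcal D(\mathbf X)$ be the Kullback–Leibler divergence of the law of $\mathbf X+\mathbf Z$ from the law of $\mathbf Z$. Suppose $\mathbf X$ is bounded and symmetric, with independent copy $\mathbf X'$. The second moment of the likelihood ratio is then $\mathbb Ee^{\langle\mathbf X,\mathbf X'\rangle}$, so Jensen's inequality gives
$$
\mathcal D(\mathbf X)\le\ln\mathbb E\cosh\langle\mathbf X,\mathbf X'\rangle.\tag{2}
$$

The next two lemmas are nonasymptotic forms of standard arguments [5]. In all lower bounds we set the states to zero.

**Lemma 1.** *If $\mathbb E_\infty T\ge\gamma$, then for every integer $n\ge1$ there is a $\nu$ with $\mathbb P_\infty(T\ge\nu)>0$ and $\mathbb P_\infty(T<\nu+n\mid T\ge\nu)\le n/\gamma$.*

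*Proof.* Suppose not. Then $n<\gamma$, and taking $\nu=1,n+1,2n+1,\dots$ gives $\mathbb P_\infty(T>kn)<(1-n/\gamma)^k$ for all $k\ge1$. Hence $\mathbb E_\infty T\le n\sum_{k\ge0}\mathbb P_\infty(T>kn)<\gamma$, a contradiction. ∎

**Lemma 2.** *If $\sigma\mathbf X\in\mathcal S$ almost surely and $\mathcal D(\mathbf X)\le I$, then $J^*(\gamma)\ge\ln(1+\gamma I)/(8I)$.*

*Proof.* Let $\mathbb E_\infty T\ge\gamma$ and $J=J(T)<\infty$, and note that $J\ge1$. Put $n=\lfloor2J\rfloor$ and take $\nu$ from Lemma 1. Start the attack at time $\nu$, drawing the $\mathbf b^{(t)}$ as independent copies of $\sigma\mathbf X$.

For each realization of the attack, Markov's inequality gives $\mathbb P_\nu(T<\nu+n\mid T\ge\nu)\ge1/2$. The same bound holds after averaging over the attack. The event $\{T\ge\nu\}$ depends only on earlier observations, and the next $n$ observations contribute divergence at most $nI$. The data processing inequality therefore yields
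$$
nI\ge\tfrac12\ln(\gamma/n)-\ln2 .
$$
Thus $\gamma\le4ne^{2nI}\le8Je^{4JI}$. With $z=4JI$, we obtain $\gamma I\le2ze^z\le e^{2z}-1$, which is the claim. ∎

## III. Attack Construction Based on a Brownian Walk

In this section $V$ may be any finite-dimensional Euclidean space. Fix unit vectors $\mathbf u_1,\dots,\mathbf u_M$ and positive numbers $c_m,w_m$ such that
$$
\sum_mc_m\mathbf u_m\mathbf u_m^T=\mathbf I\quad\text{on }V.\tag{3}
$$
The $m$-th *plank* is $\{\mathbf x:|\langle\mathbf x,\mathbf u_m\rangle|<w_m\}$. Define
$$
\lambda_m=w_m^2/c_m^2,\qquad\lambda=\max_m\lambda_m,\qquad Q_{mj}=c_j\langle\mathbf u_m,\mathbf u_j\rangle^2 .
$$
By (3), $\sum_jQ_{mj}=1$ and $\sum_mc_mQ_{mj}=c_j$. Since $2z_mz_j\le z_m^2+z_j^2$, all real $z_1,\dots,z_M$ satisfy
$$
\operatorname{tr}\Big[\Big(\sum_mc_mz_m\mathbf u_m\mathbf u_m^T\Big)^2\Big]=\sum_{m,j}c_mQ_{mj}z_mz_j\le\sum_mc_mz_m^2 .\tag{4}
$$

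### A. The Walk

Algorithm 1 visits the planks cyclically. If the current point lies in the visited plank, it diffuses along the normal of that plank until it leaves.

> **Algorithm 1: Plank-Avoiding Walk**
>
> 1. **Input:** the $\mathbf u_m$, the $w_m$, and a scalar standard Brownian motion $B$.
> 2. **Initialization:** $\mathbf X_0=\mathbf 0$ and $S_0=0$.
> 3. **For** $k=1,2,\dots$, take $m\in\{1,\dots,M\}$ with $m\equiv k\pmod M$. Run $\mathbf X_s=\mathbf X_{S_{k-1}}+(B_s-B_{S_{k-1}})\mathbf u_m$ until the first time $S_k\ge S_{k-1}$ at which $|\langle\mathbf X_s,\mathbf u_m\rangle|\ge w_m$.
> 4. **Output:** $\mathbf X=\lim_k\mathbf X_{S_k}$.

Each $S_k$ is finite almost surely. Leaving one plank may push the walk into others, so the existence of the limit needs proof.

Let $\chi_m(s)$ indicate that $s\in(S_{k-1},S_k]$ for some $k\equiv m$. These processes are predictable and have disjoint supports. For all $s\ge0$, including times after $\lim_kS_k$, put
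$$
\mathbf X_s=\sum_m\mathbf u_m\int_0^s\chi_m\,dB,\qquad
\tau_m(s)=\frac1{c_m}\int_0^s\chi_m(s')\,ds',\qquad \tau_m=\tau_m(\infty).
$$
For a unit vector $\mathbf e$, the martingale $\langle\mathbf X_s,\mathbf e\rangle$ has quadratic variation
$$
\sum_jc_j\langle\mathbf u_j,\mathbf e\rangle^2\,\tau_j(s).\tag{5}
$$
By (3), this is a convex combination of the $\tau_j(s)$.

We also use a standard bound for a continuous martingale $W$ with $W_0=0$ and quadratic variation $[W]$:
$$
\mathbb Ee^{\alpha W_s}\le\big(\mathbb Ee^{2\alpha^2[W]_s}\big)^{1/2}.\tag{6}
$$
It follows from the Cauchy–Schwarz inequality, because $\exp(2\alpha W-2\alpha^2[W])$ is a supermartingale.

The next lemma is the central estimate. The time spent on one plank is controlled by the square root of an average of the times spent on all planks. This relation bounds every one of those times, with no dependence on the dimension.

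**Lemma 3.** *For every $m$,*
$$
\mathbb E\exp\{\tau_m/(32\lambda)\}\le4 .\tag{7}
$$
*Moreover, there are numbers $y_m$ with $\mathbb E\tau_m\le y_m$ and $\mathbb E\tau_m^2\le4y_m^2$ such that*
$$
\sum_mc_m\psi(y_m)\le\sum_mc_m\psi(4\lambda_m)\tag{8}
$$
*for every nondecreasing convex $\psi:[0,\infty)\to\mathbb R$.*

*Proof.* Fix $m$ and put $Y_s=\langle\mathbf X_s,\mathbf u_m\rangle$, so that $[Y]_s=\sum_jQ_{mj}\tau_j(s)$. Let $g(y)=y^2$ for $|y|\le w_m$, and $g(y)=2w_m|y|-w_m^2$ otherwise. Then $g(y)\le2w_m|y|$ and $|g'|\le2w_m$. The Itô–Tanaka and occupation formulas [20, Ch. VI] give
$$
g(Y_s)=\int_0^sg'(Y)\,dY+\int_0^s\mathbf 1\{|Y|<w_m\}\,d[Y].
$$
At almost every time with $\chi_m=1$, we have $|Y|<w_m$ and $[Y]$ grows at unit rate. The last integral is thus at least $c_m\tau_m(s)$. Setting $R_s=(2w_m)^{-1}\int_0^sg'(Y)\,dY$, we obtain
$$
0\le\tau_m(s)\le2\sqrt{\lambda_m}\,\big(|Y_s|-R_s\big),\qquad [R]_s\le[Y]_s .\tag{9}
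$$

We first prove (7). Let $\alpha=1/(32\lambda)$ and $\Theta_s=\max_j\mathbb Ee^{\alpha\tau_j(s)}$. This is finite because $\tau_j(s)\le s/c_j$. The martingales $W^\pm=2\sqrt{\lambda_m}(\pm Y-R)$ satisfy $[W^\pm]\le16\lambda[Y]$, so $2\alpha^2[W^\pm]\le\alpha[Y]$. By (9), (6) and Jensen's inequality,
$$
\mathbb Ee^{\alpha\tau_m(s)}\le\mathbb Ee^{\alpha W_s^+}+\mathbb Ee^{\alpha W_s^-}\le2\big(\mathbb Ee^{\alpha[Y]_s}\big)^{1/2}\le2\sqrt{\Theta_s}.
$$
Maximizing over $m$ gives $\Theta_s\le4$. Letting $s\to\infty$ proves (7).

Now we prove the second assertion. By (7), the martingales $Y$ and $R$ are bounded in $L^2$, so (9) holds at $s=\infty$. Let
$$
v_m=\mathbb EY_\infty^2=\sum_jQ_{mj}\mathbb E\tau_j .
$$
Taking expectations and $L^2$ norms in (9) gives $\mathbb E\tau_m\le2\sqrt{\lambda_mv_m}$ and $\mathbb E\tau_m^2\le16\lambda_mv_m$. Both moment bounds therefore hold with
$$
y_m=2\lambda_m+v_m/2\ \ge\ 2\sqrt{\lambda_mv_m}.
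$$
Since $v_m\le\sum_jQ_{mj}y_j$, Jensen's inequality and $\sum_mc_mQ_{mj}=c_j$ give $\sum_mc_m\psi(v_m)\le\sum_mc_m\psi(y_m)$. Also, $y_m$ is the midpoint of $4\lambda_m$ and $v_m$. Hence
$$
\sum_mc_m\psi(y_m)\le\tfrac12\sum_mc_m\psi(4\lambda_m)+\tfrac12\sum_mc_m\psi(y_m),
$$
which is (8). ∎

### B. A Random Plank Theorem

For $b>0$, discard the motion along $\mathbf u_m$ that takes place after $\tau_m$ reaches $b$. The remaining martingale has terminal value and total quadratic variation
$$
\mathbf X^{[b]}=\sum_m\mathbf u_m\int_0^\infty\chi_m(s)\mathbf 1\{\tau_m(s)<b\}\,dB_s,\qquad
\boldsymbol\Sigma^{[b]}=\sum_mc_m\min\{\tau_m,b\}\,\mathbf u_m\mathbf u_m^T\preceq b\mathbf I .
$$

**Lemma 4** (Maurey; see [16]). *If $\beta^2b\le1$, then $\beta\mathbf X^{[b]}+(\mathbf I-\beta^2\boldsymbol\Sigma^{[b]})^{1/2}\mathbf Z$ is standard Gaussian in $V$.*

*Proof.* After integrating out $\mathbf Z$, the characteristic function at $\boldsymbol\xi$ equals
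$$
e^{-\|\boldsymbol\xi\|^2/2}\ \mathbb E\exp\Big\{i\beta\langle\boldsymbol\xi,\mathbf X^{[b]}\rangle+\tfrac12\beta^2\boldsymbol\xi^T\boldsymbol\Sigma^{[b]}\boldsymbol\xi\Big\}.
$$
The random variable inside the expectation is the terminal value of a bounded exponential martingale. Its mean is one. ∎

**Theorem 1.** *Under (3), the output $\mathbf X$ of Algorithm 1 exists almost surely and is symmetric. It has the following properties.*

1. *Almost surely, $|\langle\mathbf X,\mathbf u_m\rangle|\ge w_m$ for all $m$.*
2. *For every unit vector $\mathbf e$, $\ \mathbb E\exp\{|\langle\mathbf X,\mathbf e\rangle|/(8\sqrt\lambda)\}\le4$.*
3. *$\mathcal D(\mathbf X)\le\sum_mc_m\min\{8\lambda_m,\,64\lambda_m^2\}$.*

*Proof.* By (7), $\lim_kS_k=\sum_mc_m\tau_m$ is finite. Continuity of $\mathbf X_s$ gives the limit. For each $m$, the subsequence with $k\equiv m$ lies outside the $m$-th plank, which is open. This proves property 1. Replacing $B$ by $-B$ proves symmetry.

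For property 2, apply (6) to $\pm\langle\mathbf X_s,\mathbf e\rangle$ with $\alpha=1/(8\sqrt\lambda)$. By (5), (7) and Jensen's inequality, each of the two expectations is at most 2. Add them and apply Fatou's lemma.

For property 3, put $\boldsymbol\Sigma=\boldsymbol\Sigma^{[1/2]}$ and $\boldsymbol\Delta=\mathbf X-\mathbf X^{[1/2]}$. The law of $\mathbf X+\mathbf Z$ is the average over $B$ of $\mathcal N(\mathbf X,\mathbf I)$. By Lemma 4, the law of $\mathbf Z$ is the average of $\mathcal N(\mathbf X^{[1/2]},\mathbf I-\boldsymbol\Sigma)$. Joint convexity of the divergence gives
$$
\mathcal D(\mathbf X)\le\tfrac12\mathbb E\Big\{\operatorname{tr}\big[(\mathbf I-\boldsymbol\Sigma)^{-1}-\mathbf I+\ln(\mathbf I-\boldsymbol\Sigma)\big]+\boldsymbol\Delta^T(\mathbf I-\boldsymbol\Sigma)^{-1}\boldsymbol\Delta\Big\}.
$$
For $0\le z\le1/2$ we have $(1-z)^{-1}\le2$ and $z/(1-z)+\ln(1-z)\le2z^2$. Thus $\mathcal D(\mathbf X)\le\mathbb E\operatorname{tr}\boldsymbol\Sigma^2+\mathbb E\|\boldsymbol\Delta\|^2$. By (4) and the Itô isometry,
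$$
\mathcal D(\mathbf X)\le\sum_mc_m\mathbb E\Big\{\min\{\tau_m,\tfrac12\}^2+(\tau_m-\tfrac12)^+\Big\}
\le\sum_mc_m\mathbb E\min\{\tau_m,\tau_m^2\}.\tag{10}
$$
Let $\psi(y)=4y^2$ for $y\le1/4$, and $\psi(y)=2y-1/4$ otherwise. This function is nondecreasing and convex, and
$$
\min\{y,4y^2\}\le\psi(y)\le\min\{2y,4y^2\}.
$$
By Lemma 3, the right side of (10) is at most $\sum_mc_m\psi(y_m)\le\sum_mc_m\psi(4\lambda_m)$. Property 3 follows. ∎

*Remark:* Property 3 does not follow from a covariance bound. A uniformly chosen signed row of an $M\times M$ Hadamard matrix, multiplied by $\rho$, has covariance $\rho^2\mathbf I$. Its divergence is nevertheless at least $M\rho^2/2-\ln(2M)$, since it takes only $2M$ values.

## IV. Performance Limits of Sequential Attack Detection

From now on, $\mathbf X$ is the output of Algorithm 1 for
$$
\mathbf u_m=\mathbf p_m/\|\mathbf p_m\|,\qquad c_m=\|\mathbf p_m\|^2,\qquad w_m=\rho/\|\mathbf p_m\| .
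$$
Then $\lambda_m=\rho^2/\|\mathbf p_m\|^6$ and $\lambda=\rho^2/p^6$. By Theorem 1, every entry of $\sigma\mathbf X$ has magnitude at least $\rho_L$, and $\mathcal D(\mathbf X)\le\mathcal I$, with $\mathcal I$ as in (1).

### A. Lower Bound on the Worst-Case Expected Detection Delay

It remains to respect the upper limit $\rho_U$. For this we assume
$$
\frac{\rho_U}{\rho_L}\ge\frac{32\,\bar p}{p^3}\,\ln\frac{200M}{p}.\tag{11}
$$
This condition involves neither $\sigma$ nor $\gamma$.

**Lemma 5.** *Under (11), there is a random vector $\widehat{\mathbf X}$ with $\sigma\widehat{\mathbf X}\in\mathcal S$ almost surely and $\mathcal D(\widehat{\mathbf X})\le2\mathcal I$.*

*Proof.* Put $L=4\ln(200M/p)$. Let $G$ be the event that $|\langle\mathbf X,\mathbf u_m\rangle|\le8\sqrt\lambda L$ for all $m$, and let $\widehat{\mathbf X}$ have the law of $\mathbf X$ given $G$. The entries of $\sigma\widehat{\mathbf X}$ have magnitude at most $8\sigma\bar p\sqrt\lambda L\le\rho_U$, so $\sigma\widehat{\mathbf X}\in\mathcal S$. By property 2 of Theorem 1,
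$$
\eta:=\mathbb P(G^c)\le4Me^{-L}\le1/16 .
$$

First suppose $64d\lambda L^2\le1$. Then $\|\widehat{\mathbf X}\|\le1$ by (3), because $\sum_mc_m=d$. Also $8\lambda\le1$, so $\mathcal I=64\sum_mc_m\lambda_m^2$. The covariance of $\mathbf X$ is $\sum_mc_m(\mathbb E\tau_m)\mathbf u_m\mathbf u_m^T$. By (4), and by Lemma 3 with $\psi(y)=y^2$,
$$
\mathbb E\langle\mathbf X,\mathbf X'\rangle^2\le\sum_mc_my_m^2\le\mathcal I/4 .
$$
The vector $\widehat{\mathbf X}$ is symmetric, and $\cosh z\le1+z^2$ for $|z|\le1$. Hence (2) gives $\mathcal D(\widehat{\mathbf X})\le(1-\eta)^{-2}\mathcal I/4\le\mathcal I$.

Now suppose $64d\lambda L^2>1$. The term of $\mathcal I$ with $\|\mathbf p_m\|=p$ shows that $\mathcal I\ge p^2/(64M^2L^4)$. Since $L^4e^{-L/4}\le(16/e)^4<1201$,
$$
\frac{\eta}{\mathcal I}\le\frac{256M^3L^4e^{-L}}{p^2}\le\frac{256\cdot1201}{200^3}<\frac1{16}.
$$
Let $f$, $\hat f$ and $\phi$ be the densities of $\mathbf X+\mathbf Z$, $\widehat{\mathbf X}+\mathbf Z$ and $\mathbf Z$. Write $f=(1-\eta)\hat f+f_0$, where $0\le f_0\le f$ and $\int f_0=\eta$. From $\hat f\le f/(1-\eta)$ and $-(1-\eta)\ln(1-\eta)\le\eta$, we get
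$$
(1-\eta)\,\mathcal D(\widehat{\mathbf X})\le\eta+\mathcal D(\mathbf X)+\int f_0\ln(\phi/f).
$$
To bound the integral, use $\ln z\le2(\sqrt z-1)$, the Cauchy–Schwarz inequality, and the Hellinger bound $\int(\sqrt\phi-\sqrt f)^2\le\mathcal D(\mathbf X)$:
$$
\int f_0\ln(\phi/f)\le2\int f_0\big(\sqrt{\phi/f}-1\big)\le2\sqrt{\eta\,\mathcal D(\mathbf X)} .
$$
Therefore $\mathcal D(\widehat{\mathbf X})\le(\sqrt{\mathcal I}+\sqrt\eta)^2/(1-\eta)\le\frac53\mathcal I$. ∎

**Theorem 2.** *Suppose no $\mathbf p_m$ is zero and (11) holds. Then for every $\gamma>1$,*
$$
J^*(\gamma)\ge\max\left\{1,\ \frac{\ln(1+\gamma\mathcal I)}{16\,\mathcal I}\right\}\ge\frac{F_\gamma(\mathcal I)}{17}.
$$

*Proof.* By Lemma 5, $\mathcal S$ is nonempty, so $J^*(\gamma)\ge1$. Apply Lemma 2 to $\widehat{\mathbf X}$ with $I=2\mathcal I$. ∎

The attack in this proof is drawn without seeing any data. Theorem 2 thus concerns exactly the deterministic attacks of [1].

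### B. A Matching Upper Bound

Let $r>0$ satisfy $\|\boldsymbol\mu\|\ge\sigma r$ for all $\boldsymbol\mu\in\mathcal S$. Put
$$
I_\chi=\min\{r^2,r^4/d\},\qquad h=1+\ln(1+\gamma I_\chi),\qquad n=\lceil100h/I_\chi\rceil .
$$
Define the *chi-square rule* $T_\chi$ as follows. If $\gamma I_\chi<1$, stop at time $\lceil\gamma\rceil$. Otherwise divide time into blocks of length $n$, and stop at the end of the first block for which
$$
\sigma^{-2}\sum_{t\in\text{block}}\|\mathbf P\mathbf x^{(t)}\|^2\ge nd+2\sqrt{ndh}+2h .\tag{12}
$$
Like the RGCUSUM, this rule uses $O(M)$ operations per residual vector. Its analysis is classical.

**Theorem 3.** *The chi-square rule satisfies $\mathbb E_\infty T_\chi\ge\gamma$ and $J(T_\chi)\le750\,F_\gamma(I_\chi)$.*

*Proof.* If $\gamma I_\chi<1$, the delay is at most $\gamma+1\le2F_\gamma(I_\chi)$. Assume therefore that $\gamma I_\chi\ge1$.

Without an attack, the left side of (12) is chi-square with $nd$ degrees of freedom. By [21, Lemma 1], (12) then has probability at most $e^{-h}$. Hence $\mathbb E_\infty T_\chi\ge ne^h\ge\gamma$.

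In a fully attacked block, the statistic has noncentrality $\Lambda\ge nr^2$, mean $nd+\Lambda$ and variance $2nd+4\Lambda$. The choice of $n$ gives $\Lambda\ge100h\ge100$ and $\Lambda\ge10\sqrt{ndh}$. The mean thus exceeds the threshold by at least $0.78\Lambda$, while the standard deviation is at most $0.35\Lambda$. By Chebyshev's inequality, each such block raises an alarm with probability at least $1/2$, independently of the past. It follows that $J(T_\chi)\le3n$. The bound $h\le2.5\ln(1+\gamma I_\chi)$ completes the proof. ∎

**Corollary 1.** *Suppose $\mathbf H$ is in general position, $M\le\kappa N$, and (11) holds. With $I_0=M\min\{\rho^2,\rho^4\}$ and $r^2=(N+1)\rho^2$,*
$$
\frac{p^{10}}{1088}\,F_\gamma(I_0)\le J^*(\gamma)\le J(T_\chi)\le750\,\kappa^2F_\gamma(I_0).
$$

*Proof.* Every vector of $\mathcal S$ has at least $N+1$ nonzero entries, so this choice of $r$ is valid. We have $I_\chi\ge I_0/\kappa^2$ and $\mathcal I\le64p^{-10}I_0$. Apply Theorems 2 and 3. ∎

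For $\rho\le1$, with $\kappa$ and $1/p$ bounded, the optimal coefficient of $\ln\gamma$ therefore has order $\sigma^4/(M\rho_L^4)$.

*Remark:* The RGCUSUM statistic is a sum of nonnegative increments [1]. These are i.i.d. with positive finite mean, both without an attack and under a constant attack. By the elementary renewal theorem, its delay grows linearly in $\gamma$. The gap between [1] and Corollary 1 thus cannot be closed by a better analysis of that statistic.

### C. Highly Redundant Systems

When $M$ is much larger than $N$, the attacker does better by corrupting a random fraction of the meters. Let $\ell=1-p^2$ be the largest leverage, and put $\delta=16\ell\ln(8M)$.

**Proposition 1.** *If $\delta\le1$, $\rho\le1/3$ and $\rho_U\ge3\rho_L$, then $J^*(\gamma)\ge F_\gamma(64M\delta^2\rho^4)/9$.*

*Proof.* Form a set $\mathcal A$ by including each meter independently with probability $\delta$. Let $\mathbf P_{\mathcal A}$ be the orthogonal projector onto the vectors of $V$ supported in $\mathcal A$. Put $\mathbf Y=2\rho\mathbf P_{\mathcal A}\boldsymbol\xi$, where $\boldsymbol\xi$ has independent uniform signs.

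We may take the columns of $\mathbf H$ to be orthonormal. Its rows then satisfy $\|\mathbf h_m\|^2\le\ell$, and $\mathbf G=\sum_{m\in\mathcal A}\mathbf h_m\mathbf h_m^T$ has mean $\delta\mathbf I$. The matrix Chernoff bound [22] gives
$$
\mathbb P\{\lambda_{\min}(\mathbf G)\le\delta/2\}\le Ne^{-\delta/(8\ell)}\le1/4 .
$$
Outside this event, $\mathcal A$ is nonempty. On the coordinates in $\mathcal A$ we then have $\mathbf P_{\mathcal A}=\mathbf I-\boldsymbol\Pi$, where $\Pi_{mj}=\mathbf h_m^T\mathbf G^{-1}\mathbf h_j$. The rows of the projector $\boldsymbol\Pi$ have squared norm $\Pi_{mm}\le2\ell/\delta$. By Hoeffding's inequality, $\|\boldsymbol\Pi\boldsymbol\xi_{\mathcal A}\|_\infty>1/2$ has probability at most $2Me^{-\delta/(16\ell)}=1/4$. Hence $\sigma\mathbf Y\in\mathcal S$ with probability at least $1/2$.

For an independent copy, $\langle\mathbf Y,\mathbf Y'\rangle=4\rho^2\boldsymbol\xi^T\mathbf P_{\mathcal A}\mathbf P_{\mathcal A'}\boldsymbol\xi'$. The matrix here has norm at most 1 and rank at most $|\mathcal A\cap\mathcal A'|$. Since $\cosh z\le e^{z^2/2}$, replacing first $\boldsymbol\xi$ and then $\boldsymbol\xi'$ by standard Gaussian vectors cannot decrease the exponential moment. Therefore
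$$
\mathbb E\cosh\langle\mathbf Y,\mathbf Y'\rangle\le\mathbb E(1-16\rho^4)^{-|\mathcal A\cap\mathcal A'|/2}\le(1+16\delta^2\rho^4)^M\le e^{a},\qquad a=16M\delta^2\rho^4 .
$$
Conditioning both copies on admissibility preserves symmetry and multiplies the mean of $\cosh-1$ by at most 4. By (2), the conditioned vector has divergence at most $\ln(1+4(e^a-1))\le4a$. Apply Lemma 2 and $J^*(\gamma)\ge1$. ∎

Now let $\mathbf H$ be in general position, and assume (11), $\rho\le1/3$ and $\ell\le\kappa N/M$. With $r^2=(N+1)\rho^2$ we have $I_\chi\ge N^2\rho^4/M$. Using Proposition 1 if $\delta\le1$, and Theorem 2 otherwise, gives $J^*(\gamma)\ge F_\gamma(64p^{-10}M\delta^2\rho^4)/17$. So for every $M/N$,
$$
J(T_\chi)\le C\kappa^2p^{-10}\ln^2(8M)\,J^*(\gamma),
$$
where $C$ is an absolute constant.

### D. Attackers That Read the Meters

In this subsection only, we enlarge the model of [1]. The injected vector must still lie in $\mathcal S$, but it may be a randomized function of the current clean residual $\mathbf P\mathbf n^{(t)}$. An attacker who reads all meters can compute this residual without knowing the state.

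**Theorem 4.** *Suppose $\rho_L\rho_U\ge p^3\sigma^2$ and*
$$
1<\gamma\le\frac1{8M}\exp\Big\{\frac{p^6}{8\rho^2}\Big\}.
$$
*Then there is such an attacker against whom every $T$ with $\mathbb E_\infty T\ge\gamma$ has worst-case expected delay at least $\gamma/8$.*

*Proof.* Let $E$ be the event that $\tau_m\le4$ and $|\langle\mathbf X,\mathbf u_m\rangle|\le\lambda^{-1/2}$ for all $m$. By (7) and Theorem 1,
$$
\mathbb P(E^c)\le8Me^{-1/(8\lambda)}\le1/\gamma<1 .
$$
On $E$ we have $\mathbf X=\mathbf X^{[4]}$. We also have $\sigma\mathbf X\in\mathcal S$ there, because $\sigma\lambda^{-1/2}\le\rho_U$. Let $\boldsymbol\mu=\sigma\mathbf X$ on $E$, and let $\boldsymbol\mu$ be a fixed element of $\mathcal S$ otherwise.

By Lemma 4, both vectors
$$
\mathbf Z_\pm=\pm\tfrac12\mathbf X^{[4]}+\big(\mathbf I-\tfrac14\boldsymbol\Sigma^{[4]}\big)^{1/2}\mathbf Z
$$
are standard Gaussian, and $\sigma\mathbf Z_-+\boldsymbol\mu=\sigma\mathbf Z_+$ on $E$. At each time, the attacker injects a sample from the conditional law of $\boldsymbol\mu$ given $\sigma\mathbf Z_-=\mathbf P\mathbf n^{(t)}$. The attacked observations are independent, and each is within total variation distance $1/\gamma$ of a clean one.

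The claim is trivial for $\gamma<4$. Otherwise put $n=\lfloor\gamma/4\rfloor$, and attack at the time $\nu$ given by Lemma 1. Given $T\ge\nu$, an alarm within $n$ samples has probability at most $2n/\gamma\le1/2$. The conditional expected delay is thus at least $(n+1)/2\ge\gamma/8$. ∎

In this range, no detector improves by more than a constant factor on stopping at the fixed time $\lceil\gamma\rceil$.

## V. Examples

### A. Sharpness of the Dependence on the Row Norms

The large powers of $\|\mathbf p_m\|$ in (1) are attained by small perturbations of a block sinusoidal design.

**Theorem 5.** *Let $k\ge4$ and $q\ge1$ be integers, and let $0<\varepsilon\le0.1k^{-3/2}$. There is an $\mathbf H$ in general position with $M=kq$, $d=2q$ and $\big|\|\mathbf p_m\|^2-2/k\big|\le\varepsilon$ for all $m$, which has the following property. Whenever (11) holds,*
$$
F_\gamma(\mathcal I)/17\le J^*(\gamma)\le C\,F_\gamma(\mathcal I)
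$$
*for all $\sigma>0$ and $\gamma>1$, where $C$ is an absolute constant.*

*Proof.* Divide the meters into $q$ blocks of size $k$. Let $V_0$ consist of the vectors whose $i$-th block has entries
$$
\sqrt{2/k}\,A_i\cos(\pi j/k-\varphi_i),\qquad j=0,\dots,k-1,
$$
with $A_i\ge0$ and $\varphi_i$ real. This subspace has dimension $2q$, and such a vector has squared norm $\sum_iA_i^2$. Its projector $\mathbf P_0$ has all diagonal entries equal to $2/k$. Matrices in general position are dense, so we may choose one with $\|\mathbf P-\mathbf P_0\|\le\varepsilon$.

Let $\boldsymbol\mu\in\mathcal S$, and write $\boldsymbol\mu=\mathbf P_0\boldsymbol\mu+\mathbf z$, where $\|\mathbf z\|\le\varepsilon\|\boldsymbol\mu\|$. Let $A_i,\varphi_i$ be the parameters of $\mathbf P_0\boldsymbol\mu$. In each block, at least four of the angles $\pi j/k-\varphi_i$ are within $2\pi/k$ of $\pi/2$ modulo $\pi$. The corresponding entries of $\mathbf P_0\boldsymbol\mu$ have magnitude at most $8.9k^{-3/2}A_i$.

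By general position, $\boldsymbol\mu$ has at most $2q-1$ zero entries. More than $q/2$ blocks therefore contain at most three zeros. Each of these blocks contains an index $m_i$ with
$$
\rho_L\le8.9k^{-3/2}A_i+|z_{m_i}| .
$$
Taking the Euclidean norm over these blocks gives $\rho_L\sqrt{q/2}\le9k^{-3/2}\|\boldsymbol\mu\|$. We may thus use $r^2=d\rho^2k^3/324$ in Theorem 3.

Since $\|\mathbf p_m\|^2\ge1.95/k$, we have $8\lambda_m\le400r^2/d$. Together with $\sum_mc_m=d$, this gives $\mathcal I\le400^2I_\chi$. Theorems 2 and 3 complete the proof. ∎

Taking $k$ and $\gamma$ large, with $\rho$ either large or sufficiently small, shows that neither exponent of $\|\mathbf p_m\|$ in (1) can be lowered.

### B. The Role of General Position

Corollary 1 fails without general position. Let each state be measured by its own pair of identical meters, so that $M=2N$ and $\|\mathbf p_m\|^2=1/2$. Injecting $\pm(\rho_L,-\rho_L)$ into a uniformly chosen pair is admissible. By (2), its divergence is at most $(\cosh(2\rho^2)-1)/N$. By Lemma 2, the coefficient of $\ln\gamma$ now grows at least linearly in $M$, whereas in Corollary 1 it decreases as $1/M$.

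DC power flow matrices are sparse and usually not in general position. Theorem 2 still applies to them under its stated hypotheses, but it need not be tight.

## VI. Conclusions

We have bounded the worst-case delay of every detector in the time-varying FDIA model of [1], assuming nonzero residual rows and the amplitude condition (11). The bound has the optimal powers of the row norms. For matrices in general position with bounded redundancy and row norms bounded below, it determines the minimax delay up to constants, and the residual energy suffices to attain it. We have not optimized the constants. We also have not determined whether the factor $\ln^2(8M)$ for highly redundant systems can be removed.
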